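# Block cubic Newton with greedy selection can fail on convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cristofari's greedy block cubic Newton method drives the gradient to zero, and its complexity on convex problems was left open. We consider convex functions of $n$ variables that have a minimizer and a bounded, Lipschitz continuous Hessian. Each iteration updates the $q$ variables whose partial derivatives are largest in absolute value. For $n\ge20$, we prove that every run on every such function converges to the optimal value if and only if $q=1$ or $q=n$. The counterexamples have unbounded level sets. For $2\le q\le n/2$, failure occurs from an open set of starting points, for any block update satisfying the inequality behind the method's $\mathcal O(\epsilon^{-3/2})$ bound. For $11\le q\le n-1$, it occurs with exact model minimizers and a constant regularization parameter. Finally, for $n=4$, $q=2$ and any $p<1$, the method can need $\mu^{-p}$ iterations on $\mu$-strongly convex functions as $\mu\to0$, even though the tolerance, the smoothness constants and the initial distance to the solution are fixed.

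## 1 Introduction

Block versions of the cubic Newton method [8] minimize a regularized second-order model over a subset of the variables. They have been studied with cyclic [1], random [6, 7] and greedy [5] block selection. The greedy scheme is the Inexact Block Cubic Newton (IBCN) method of Cristofari [5]. He proves that the gradient falls below $\epsilon$ within $\mathcal O(\epsilon^{-3/2})$ iterations on the selected block, and within $\mathcal O(\epsilon^{-2})$ iterations on all variables. He leaves open the complexity on convex and strongly convex problems.

On a convex problem, the natural measure of progress is the objective error. Gradient descent reduces it at a rate governed by the initial distance to a minimizer. The bound for random block cubic Newton in [7, Theorem 5.8] uses instead the radius $R$ of the initial level set, which can be infinite. One might expect this dependence to be an artifact of the analysis. We show that for greedy selection it is not.

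The closest negative results known to us concern exact coordinate minimization. It can cycle on non-convex functions [9] and stall on non-smooth convex ones [11]. Bolte and Pauwels [3] give smooth coercive convex functions on which its iterates do not converge, although the objective values converge to the minimum.

It is also known that the gradient of a convex function can tend to zero along a sequence that is not minimizing [2, 10]. The standard example, usually attributed to Rockafellar, is based on $u^2/z$. We start from this phenomenon. The difficulty is to make the algorithm generate such a sequence, since the function itself determines both the blocks and the steps.

### 1.1 Main contributions

We work with convex functions that have a minimizer and a bounded, Lipschitz continuous Hessian. They satisfy all the assumptions of [5]. The *top-$q$ rule* selects the $q$ largest partial derivatives in absolute value. Table 1 lists our results for this rule, which cover every block size when $n\ge20$.

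**Table 1.** IBCN with the top-$q$ rule on convex problems.

| Block size | Objective error | Scope | Theorem |
|---|---|---|---|
| $q=1$ or $q=n$ | tends to zero, with a bound free of $R$ | all runs | 3 |
| $2\le q\le n/2$ | can stay at least 1 forever | all runs from an open set | 7 |
| $11\le q\le n-1$ | can stay at least 1 forever | exact steps, constant regularization | 12 |

We also prove the following.

- For $2\le q\le n/2$ and any $\nu\in[1,2)$, failure extends to every update whose objective decrease is at least a constant times the $\nu$th power of the new block gradient norm. This is false for $\nu=2$.
- For $q\ge3$ and $n\ge2q+2$, the selection rule used in the experiments of [5] can fail with probability arbitrarily close to one.
- IBCN satisfies the expected bounds $\mathcal O(R^2\epsilon^{-1})$ for bounded level sets and $\mathcal O(\mu^{-1}\log\epsilon^{-1})$ under strong convexity. For $n=4$ and $q=2$, the exponents of $R$ and $\mu$ cannot be improved, even at a fixed tolerance and initial distance.

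Section 2 recalls the method and Section 3 proves the upper bounds. Sections 4 and 5 treat small and large blocks, each with its own notation. Section 6 concludes.

## 2 Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean norm and the norms it induces. For $I\subseteq\{1,\dots,n\}$, the corresponding blocks of the gradient and Hessian are $\nabla_If$ and $\nabla_I^2f$. A vector indexed by $I$ is identified with its extension by zeros.

Let $\mathcal F_n$ be the class of convex $C^2$ functions on $\mathbb R^n$ that have a minimizer $x^*$, a Hessian bounded in norm by some $B$, and a Hessian Lipschitz constant $L$. We set $f^*=f(x^*)$.

IBCN has parameters $\sigma_0\ge\sigma^{\min}>0$, $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le1<\gamma_2\le\gamma_3$, $\tau\ge0$, $\beta\in(0,1)$ and $\theta\in(0,1]$. Iteration $k$ selects a block $I_k$ with
$$\|\nabla_{I_k}f(x_k)\|\ge\theta\|\nabla f(x_k)\|.\tag{1}$$
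The top-$q$ rule satisfies (1) with $\theta=\sqrt{q/n}$. Put $g_k=\nabla_{I_k}f(x_k)$, $H_k=\nabla^2_{I_k}f(x_k)$ and
$$m_k(s)=g_k^Ts+\tfrac12s^TH_ks+\tfrac{\sigma_k}6\|s\|^3,\qquad \hat\alpha_k=\min\Big\{\frac{\beta}{\|H_k\|},\sqrt{\frac{3\beta}{\sigma_k\|g_k\|}}\Big\}.$$
The step $s_k$ is any vector with $\|\nabla m_k(s_k)\|\le\tau\|s_k\|^2$ and $m_k(s_k)\le m_k(-\hat\alpha_kg_k)$. The minimizer of $m_k$, called the *exact step*, always qualifies. Let
$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{-g_k^Ts_k-\frac12s_k^TH_ks_k}.$$
If $\rho_k<\eta_1$, then $x_{k+1}=x_k$ and $\sigma_{k+1}\in[\gamma_2\sigma_k,\gamma_3\sigma_k]$. Otherwise the iteration is *successful* and $x_{k+1}=x_k+s_k$. In that case $\sigma_{k+1}$ lies in $[\max\{\sigma^{\min},\gamma_1\sigma_k\},\sigma_k]$ if $\rho_k\ge\eta_2$, and in $[\sigma_k,\gamma_2\sigma_k]$ if not. The method stops if the gradient vanishes.

We use the following facts from [5, Section 4].

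**Proposition 1.** Let $f\in\mathcal F_n$. Then $\nabla f(x_k)\to0$ and
$$\sigma^{\min}\le\sigma_k\le\sigma^{\max}:=\max\{\sigma_0,\gamma_3L/(1-\eta_2)\}.$$
The number of iterations is at most a constant times one plus the number of successful ones. At a successful iteration, $d_k=f(x_k)-f(x_{k+1})$ satisfies
$$d_k\ge\eta_1\Big((1-\beta)\hat\alpha_k\|g_k\|^2+\frac{\sigma_k}6\|s_k\|^3\Big),\qquad \|\nabla_{I_k}f(x_{k+1})\|\le\Big(\tau+\frac{\sigma_k+L}2\Big)\|s_k\|^2,\tag{2}$$
$$d_k\ge c_1\min\{1,\|\nabla f(x_k)\|\}^2,\tag{3}$$
$$d_k\ge c_2\|\nabla_{I_k}f(x_{k+1})\|^{3/2}.\tag{4}$$
The constants are positive and depend only on $L$ and the parameters, except that $c_1$ also depends on $B$.

Inequality (4) is the source of the $\mathcal O(\epsilon^{-3/2})$ bound. More generally, we call a move from $x$ to $x^+$ *$(c,\nu)$-accurate on $I$* if $x^+-x$ is supported on $I$ and
$$f(x)-f(x^+)\ge c\|\nabla_If(x^+)\|^\nu.\tag{5}$$
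Exact minimization of $f$ over a block satisfies (5) for all $c,\nu>0$.

Both constructions use a fixed $C^\infty$ convex function $\psi$ with $\psi(t)=\max\{t,0\}$ for $|t|\ge1$ and $\psi''>0$ on $(-1,1)$. It is obtained by integrating an even bump function twice.

## 3 Upper bounds

Write $\Delta_k=f(x_k)-f^*$. We first record the bounds that follow from Proposition 1 by standard arguments.

**Proposition 2.** Let $f\in\mathcal F_n$ and $0<\epsilon\le\Delta_0$. If $\|x-x^*\|\le R$ whenever $f(x)\le f(x_0)$, then at most
$$1+\frac{\Delta_0}{c_1}+\frac{R^2}{c_1\epsilon}$$
successful iterations have $\Delta_k\ge\epsilon$. If $f$ is $\mu$-strongly convex, the last term can be replaced by $\log(\Delta_0/\epsilon)/(2c_1\mu)$.

*Proof.* By (3), at most $\Delta_0/c_1$ successful iterations have $\|\nabla f(x_k)\|\ge1$. At the others, $\|\nabla f(x_k)\|\ge\Delta_k/R$ gives $1/\Delta_{k+1}\ge1/\Delta_k+c_1/R^2$. Under strong convexity, $\|\nabla f(x_k)\|^2\ge2\mu\Delta_k$ gives $\Delta_{k+1}\le e^{-2c_1\mu}\Delta_k$. ∎

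For the two extreme block sizes, $R$ is not needed. The proof compares the objective decrease with the length of the path, an idea used for boosting by Zhang and Yu [12].

**Theorem 3.** Let $f\in\mathcal F_n$ and suppose that every block has size $1$ or $n$. For $\epsilon\in(0,1]$, IBCN reaches $\Delta_k<\epsilon$ within $C\epsilon^{-p}$ iterations. The numbers $C$ and $p$ depend only on $B$, $L$, $\|x_0-x^*\|$ and the parameters.

*Proof.* We claim that, for some $\gamma\in(0,2]$ depending only on $L$ and the parameters,
$$d_k\ge\gamma\,\|x_{k+1}-x_k\|\min\{\|\nabla f(x_k)\|,\|\nabla f(x_{k+1})\|\}.\tag{6}$$
Only successful iterations need to be checked. For a block of size $n$, (6) follows from (2). For a block of size $1$, the inequalities $H_k\ge0$ and $m_k(s_k)\le m_k(-\hat\alpha_kg_k)\le0$ imply
$$|s_k|\le\min\big\{2|g_k|/H_k,\ \sqrt{6|g_k|/\sigma_k}\big\}.$$
Hence $\hat\alpha_k|g_k|\ge\beta|s_k|/2$, and (6) follows from (1) and (2).

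By (2), accepted steps have length at most $\bar s=(6\Delta_0/(\eta_1\sigma^{\min}))^{1/3}$. Define
$$D_k=\|x_0-x^*\|+\bar s+\sum_{j<k}\|x_{j+1}-x_j\|,\qquad t_k=D_{k+1}/D_k\in[1,2].$$
By convexity, both gradient norms in (6) are at least $\Delta_{k+1}/D_{k+1}$. Therefore
$$\Delta_k\ge\big(1+\gamma(1-1/t_k)\big)\Delta_{k+1}\ge\big(1+\tfrac\gamma2(t_k-1)\big)\Delta_{k+1}\ge t_k^{\gamma/2}\Delta_{k+1}.$$
So $\Delta_kD_k^{\gamma/2}$ is non-increasing. As long as $\Delta_k\ge\epsilon$, we get
$$\|\nabla f(x_k)\|\ge\epsilon/D_k\ge D_0^{-1}\Delta_0^{-2/\gamma}\epsilon^{1+2/\gamma}.$$
Since $\Delta_0\le B\|x_0-x^*\|^2/2$, Proposition 1 gives the result with $p=2+4/\gamma$. ∎

## 4 Small blocks

### 4.1 The objective function

Fix $N\ge2$, $\nu\in[1,2)$ and an integer $m\ge22/(2-\nu)$. Put $a=1-1/m$ and $\lambda(\zeta)=\zeta^{-1/m}$.

The variables are $x=(u,z)\in\mathbb R^N\times\mathbb R^N$, and $(u_i,z_i)$ is called *pair $i$*. The two halves of a vector $v$ are $v^u$ and $v^z$. A bar denotes the mean of $N$ entries, and $P$ is the projection that subtracts from each half its mean.

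The first ingredient is
$$G(x)=c_0\int_0^1\psi(t^a\bar u-t\bar z-1)\,\frac{dt}t .$$
If $\bar z>0$ and $\bar u\le\bar z$, the integrand vanishes for $t\ge1$. A change of variable then gives
$$G(x)=\Theta(\bar u/\bar z^a),\qquad \Theta(\xi)=c_0\int_0^\infty\psi(\xi t^a-t-1)\,\frac{dt}t .\tag{7}$$
We choose $c_0>0$ so that $\Theta(1)=4$. Note that $\Theta'(1)>0$.

Next, fix three $C^\infty$ functions of one variable:

- a cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$;
- a positive convex function $b$, equal to $\lambda(\zeta)^4$ for $\zeta\ge1$ and affine for $\zeta\le1/2$;
- a convex function $\omega$ on $[0,\infty)$, equal to $t^4$ for $t\le2$ and affine for $t\ge4$.

Set $K(\zeta,w)=0$ for $\zeta\le1$. For $\zeta>1$, with $\lambda=\lambda(\zeta)$, set
$$K(\zeta,w)=\tfrac12(1-\chi(\zeta))\,\chi(\|w\|/\lambda)\,\big(\lambda^2\|w^u-a\lambda w^z\|^2+\lambda^{16}\|w^z\|^2\big).$$
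For a constant $\kappa>0$, define
$$E(x)=\omega(\|Px\|)+\kappa K(\bar z,Px),\qquad W(x)=b(\bar z)+E(x),\qquad f=\psi(G+W-2).\tag{8}$$

Along the curve $\bar u=\bar z^a$, the term $G$ is constant and $b$ decreases slowly. The term $K$ makes it much cheaper to move a single pair along this curve than across it. Block steps therefore follow the curve to infinity and hardly reduce $G$.

The next proposition is proved in Appendix A.

**Proposition 4.** For a suitable $\kappa>0$, the function $f$ is convex and $C^\infty$, with bounded derivatives of orders one to three. Its minimum value is $0$, attained at $x^*=(0,\mathbf 1)$.

To cover strongly convex problems as well, we analyze
$$\Phi(x)=f(x)+\frac\mu2\|x-x^*\|^2,\qquad\mu\ge0.$$

### 4.2 An invariant region

Fix $c>0$. For $\delta>0$, consider the open set
$$\mathcal T=\Big\{x:\ \bar z>2,\quad W(x)<\delta,\quad E(x)<\lambda(\bar z)^{-9}\bar z^{-2},\quad|\bar u-\bar z^a|<W(x)^{(6-m)/4}\Big\}.$$
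It contains $(\zeta^a\mathbf 1,\zeta\mathbf 1)$ for all large $\zeta$.

In this subsection we fix $x\in\mathcal T$, denote its value of $\bar z$ by $\zeta$, and put
$$\lambda=\lambda(\zeta),\qquad h=\frac{\lambda^{-4}}\zeta,\qquad r=\frac{\lambda^{-13}}\zeta,\qquad T=-b'(\zeta)=\frac{4\lambda^4}{m\zeta}.$$
Since $1/\zeta=\lambda^m$, the definition of $\mathcal T$ gives
$$E(x)<h^2/\lambda\le\lambda^4,\qquad\lambda^4\le W(x)\le2\lambda^4,\qquad|\bar u/\zeta^a-1|\le\lambda^5.\tag{9}$$
We assume that
$$\mu\le\lambda^5/\zeta^2.\tag{10}$$

The constants denoted by $C$ or hidden in $\mathcal O(\cdot)$ depend only on $N,m,\nu,c$. We write $A\lesssim A'$ for $A\le C(\log\zeta)^CA'$. All statements hold for $\delta$ small enough in terms of $N,m,\nu,c$. As $\lambda^4<\delta$, any positive power of $\lambda$ then absorbs constants and logarithms.

Let $\mathcal B$ be the closed Euclidean ball of radius $r$ about $x$. We use the norm
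$$|v|^2=\kappa\big(\lambda^2\|v^u-a\lambda v^z\|^2+\lambda^{16}\|v^z\|^2\big)$$
and its inner product $\langle\cdot,\cdot\rangle$. In this inner product, distinct pairs are orthogonal and $P$ is an orthogonal projection. Moreover,
$$\|v\|\le C\lambda^{-8}|v|,\qquad|\bar v^u-a\lambda\bar v^z|\le C|v|/\lambda,\qquad T|\bar v^z|\le Ch|v|.\tag{11}$$
If $s$ vanishes on some pair, then $Ps$ equals $-(\bar s^u,\bar s^z)$ on that pair, so
$$|s|^2\le(N+1)|Ps|^2.\tag{12}$$

We first show that $\Phi$ and $W$ are close to the same quadratic on $\mathcal B$, up to additive constants.

**Lemma 5.** For all $y\in\mathcal B$:

1. $f(y)>1$ and $E(y)=\frac12|Py|^2+\mathcal O(h^2)$;
2. for every $v$, both $\nabla\Phi(y)^Tv$ and $\nabla W(y)^Tv$ equal $\langle Py,v\rangle-T\bar v^z+\mathcal O(\lambda h|v|)$;
3. both $|\sum_i\partial_{u_i}\Phi(y)|$ and $|\sum_i\partial_{z_i}\Phi(y)|$ are at least $1/(C\zeta)$.

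*Proof.* By (9), $\omega(\|Px\|)<\lambda^4$, so $\|Px\|<\lambda$. Thus $\frac12|Px|^2\le E(x)<h^2/\lambda$, and (11) gives $\|Px\|\le r$. On $\mathcal B$ we therefore have $\|Py\|\le2r\le2\lambda^9$, and both cutoff factors in $K$ equal $1$.

The coefficients of the quadratic form in $K$ have derivatives $\mathcal O(1/\zeta)=\mathcal O(r)$. Hence $E(y)-\frac12|Py|^2$ is $\mathcal O(r^4)$ and has gradient $\mathcal O(r^3)$. Since $m\ge22$, we have $r^4\le h^2$ and $r^3\le\lambda^5/\zeta$.

By (9), $\xi=\bar u/\bar z^a$ equals $1+\mathcal O(\lambda^5)$ on $\mathcal B$. So $G>3$ and $f=G+W-2>1$ there. This proves part 1.

Using (10) and $\|y-x^*\|=\mathcal O(\zeta)$, we also see that the derivatives of $W$ and of $\Phi-G$ along $v$ both equal
$$\langle Py,v\rangle-T\bar v^z+\mathcal O(\lambda^5\|v\|/\zeta).\tag{13}$$
By (11), the error term is $\mathcal O(\lambda h|v|)$. From (7),
$$\nabla G(y)^Tv=\Theta'(\xi)\,\bar z^{-a}\big(\bar v^u-a\xi\lambda(\bar z)\bar v^z\big).\tag{14}$$
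Here $\bar z^{-a}=\mathcal O(1/(\lambda\zeta))$, and the last factor is $\mathcal O(|v|/\lambda+\lambda^6\|v\|)=\mathcal O(\lambda^{-2}|v|)$. Thus (14) is $\mathcal O(\lambda h|v|)$, which proves part 2.

Finally, take $v=(\mathbf 1,0)$ or $v=(0,\mathbf 1)$. Then (13) is $\mathcal O(\lambda^4/\zeta)$, whereas (14) is at least $1/(C\zeta)$ in absolute value. This proves part 3. ∎

Next we show that the iterates return to $\mathcal T$ once every pair has been updated.

**Proposition 6.** Let $x=y_0,y_1,\dots,y_J$ with $J\le\log^2\zeta$. Suppose that each move from $y_j$ to $y_{j+1}$ is $(c,\nu)$-accurate for $\Phi$ on a block $I_j$ that is disjoint from at least one pair.

1. All $y_j$ lie in $\mathcal B$, and $\|\nabla_{I_j}\Phi(y_{j+1})\|\le\lambda^5/\zeta$ for $j<J$.
2. If every pair is contained in some $I_j$, then $y_J\in\mathcal T$ and $W(x)-W(y_J)\ge\zeta^{-2}$.

*Proof.* By (5) and convexity, $\Phi\le\Phi(x)$ on the polygonal path through the $y_j$. Stop this path if it reaches the boundary of $\mathcal B$. Let $S$ be its length in the norm $|\cdot|$, and let $M$ be the maximum of $|Py|$ along it. By (12), $S\lesssim M$. Integrating Lemma 5(2) along the path gives
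$$0\ge\Phi(y)-\Phi(x)=\tfrac12|Py|^2-\tfrac12|Px|^2+\mathcal O(hS).\tag{15}$$
Hence $M^2\lesssim h^2/\lambda+hM$, and so $S\lesssim h\lambda^{-1/2}$. By (11), the Euclidean length of the path is $\lesssim\lambda^{1/2}r$. The path therefore never reaches the boundary.

Now (15) gives $\Phi(x)-\Phi(y_J)\lesssim h^2/\lambda=\lambda^{2m-9}$. By (5),
$$\|\nabla_{I_j}\Phi(y_{j+1})\|\lesssim\lambda^{(2m-9)/\nu}.$$
The choice of $m$ ensures that $(2m-9)/\nu>m+5$. This proves part 1.

For part 2, combine part 1 with (11) and Lemma 5(2) to get
$$\langle Py_{j+1},v\rangle-T\bar v^z=\mathcal O(\lambda h|v|)\qquad\text{for }v\text{ supported on }I_j.\tag{16}$$
Split an arbitrary $v$ into its pairs, apply (16) to each, and use $|y_J-y_{j+1}|\le S$. This yields
$$\langle Py_J,v\rangle-T\bar v^z=\mathcal O\big((S+\lambda h)|v|\big).$$
For $v=(a\lambda\mathbf 1,\mathbf 1)$ we have $Pv=0$ and $T\ge h|v|/C$, so $h\le C(S+\lambda h)$. For $v=Py_J$ we have $\bar v^z=0$, so $|Py_J|\le C(S+\lambda h)$. With Lemma 5(1), we conclude that
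$$h\le CS,\qquad E(y_J)\le CS^2.\tag{17}$$

We now check the three bounds that define $\mathcal T$.

*The bound on $W$.* Let $s_j=y_{j+1}-y_j$. Integrating Lemma 5(2) along $s_j$ and using (16), we obtain
$$W(y_j)-W(y_{j+1})=\tfrac12|Ps_j|^2+\mathcal O(\lambda h|s_j|).$$
Put $D=W(x)-W(y_J)$. By (12), (17) and the Cauchy–Schwarz inequality,
$$D\ge\frac{S^2}{2(N+1)J}-C\lambda S^2\ge\frac{S^2}{C\log^2\zeta}.\tag{18}$$
In particular, $D\ge\zeta^{-2}$ and $W(y_J)<\delta$.

*The distance from the curve.* By (11), (17) and (18), the quantity $\bar u-\bar z^a$ changes by at most
$$CS/\lambda\le CS^2/(\lambda h)\lesssim\zeta\lambda^3D.$$
By convexity of $t\mapsto t^{(6-m)/4}$ and (9), its permitted bound increases by at least
$$\tfrac{m-6}4\,W(x)^{(2-m)/4}D\ge\zeta\lambda^2D/C,$$
which is larger.

*The bound on $E$.* The permitted bound at $y_J$ is $(1+\mathcal O(1/\zeta))h^2/\lambda$, which exceeds $h^2/\lambda-h^2$. If $S\le\lambda^{-1/4}h$, then (17) gives $E(y_J)\le C\lambda^{-1/2}h^2$, which suffices. Otherwise, (11) and (18) give
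$$E(x)-E(y_J)\ge D-ChS\ge D-C\lambda^{1/4}S^2\ge h^2.$$
This also suffices, by (9). ∎

### 4.3 Non-convergence and a complexity lower bound

We can now treat the top-$q$ rule.

**Theorem 7.** Let $2\le q\le n/2$ and $\nu\in[1,2)$. There is a $C^\infty$ function $f\in\mathcal F_n$ with $f^*=0$ and the following property. For every $c>0$ there is a non-empty open set $\mathcal U$ such that
$$f(x_k)\ge1\qquad\text{for all }k,$$
whenever $x_0\in\mathcal U$ and each iteration either stays in place or makes a $(c,\nu)$-accurate move on the top-$q$ block. With $\nu=3/2$ and $c=c_2$, this covers every run of IBCN with the top-$q$ rule started in $\mathcal U$.

*Proof.* First let $n=4$ and $q=2$. Take $N=2$ and $\mu=0$. Let $\mathcal U$ be the open set of points of $\mathcal T$ at which both partial derivatives of pair 1 are strictly larger, in absolute value, than both of pair 2.

In the setting of Proposition 6, a move on one pair leaves its two derivatives at most $\lambda^5/\zeta$ in absolute value. By Lemma 5(3), both derivatives of the other pair are then strictly larger. Consequently, a move on pair 1 followed by a move on pair 2 takes any point of $\mathcal T$ into $\mathcal U$. Such moves exist, because $f$ is coercive in each pair and can be minimized over it. So $\mathcal U$ is non-empty.

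From a point of $\mathcal U$, the top-2 rule prescribes exactly these two blocks, in this order. Induction and Lemma 5(1) give $f(x_k)>1$ for all $k$.

For general $q$, replace each $u_i$ by the sum of $q-1$ new variables, and add $n-2q$ variables on which the function does not depend. Each pair becomes a group of $q$ variables whose partial derivatives are copies of those of the pair. The top-$q$ rule thus selects the group of the dominant pair. An accurate move on a group induces an accurate move on its pair with the same $c$. The preimage of $\mathcal U$ therefore has the required property. ∎

**Remark 1.** The condition $\nu<2$ is sharp. The block gradient step $s_k=-g_k/B$ satisfies $d_k\ge\|g_k\|^2/(2B)$ and $\|\nabla_{I_k}f(x_{k+1})\|\le2\|g_k\|$, so it is $(1/(8B),2)$-accurate. Under (1), it also satisfies (3) with $c_1=\theta^2/(2B)$ and (6) with $\gamma=\theta/2$. Its steps have length at most $\sqrt{2\Delta_0/B}$. The proof of Theorem 3 then gives $f(x_k)\to f^*$ for every $f\in\mathcal F_n$.

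The experiments in [5] use a different greedy rule. It takes an index of a largest partial derivative in absolute value and adds $q-1$ random indices. We take these to be drawn uniformly, without replacement, and afresh at each iteration.

**Theorem 8.** Let $q\ge3$ and $n\ge2q+2$. There is a $C^\infty$ function $f\in\mathcal F_n$ with $f^*=0$ and the following property. For any parameters and any $\delta>0$, there is a non-empty open set of starting points from which IBCN with this rule satisfies $\inf_kf(x_k)\ge1$ with probability at least $1-\delta$.

*Proof.* Take $N=q+1$, $\nu=3/2$, $c=c_2$ and $\mu=0$, and add $n-2N$ variables on which $f$ does not depend. We may assume that $\delta$ is small. Start at any point whose first $2N$ coordinates lie in $\mathcal T$. Since $q<N$, every block is disjoint from some pair.

Divide the run into sweeps, each ending as soon as every pair has been contained in the block of a successful iteration. Call a sweep starting at $\bar z=\zeta$ *long* if it is not complete within $\log^2\zeta$ iterations. If no sweep is long, Proposition 6 and Lemma 5(1) give $f(x_k)>1$ for all $k$.

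Given the past, a block contains any prescribed pair with probability at least some $\pi>0$. By the bounds on $\sigma_k$, there is a constant $U$ such that any $U$ consecutive iterations include a successful one. Hence any $NU$ consecutive iterations complete the current sweep with conditional probability at least $\pi^{NU}$. For small $\delta$, a sweep starting in $\mathcal T$ is therefore long with conditional probability at most $\zeta^{-2}$.

Let $\zeta_0,\zeta_1,\dots$ be the starting values of the sweeps, up to and including the first long one. Each sweep that is not long reduces $W$ by at least $\zeta_l^{-2}$, and $W\ge\bar z^{-2}$ on $\mathcal T$. So $\sum_l\zeta_l^{-2}\le W(x_0)<\delta$ on every realization. The probability that some sweep is long is at most the expectation of this sum. ∎

Adding strong convexity restores convergence, but the convergence is slow.

**Theorem 9.** Fix $p\in(0,1)$ and the parameters of IBCN. There are $f\in\mathcal F_4$, a minimizer $x^*$ of $f$ and a point $x_0$ with the following property. For all small $\mu>0$, every run of IBCN with the top-2 rule on $\Phi=f+\frac\mu2\|\cdot-x^*\|^2$, started at $x_0$, satisfies
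$$\Phi(x_k)-\min\Phi\ge1\qquad\text{for all }k\le\mu^{-p}.$$

*Proof.* Take $N=2$, $\nu=3/2$ and $m\ge44$ with $(2m-13)/(2m+5)>p$. The constant $c=c_2$ does not depend on $\mu$. Fix $x_0$ in the set $\mathcal U$ of Theorem 7. For small $\mu$, the top-2 rule for $\Phi$ still selects pair 1 at $x_0$.

The induction in Theorem 7 applies to $\Phi$ as long as (10) holds at the start of each two-move sweep. This means $\zeta\le\mu^{-m/(2m+5)}$. Throughout these sweeps, $\Phi>1$, while $\min\Phi=0$.

A sweep changes $\bar z$ by at most $r=\zeta^{13/m-1}$, so it increases $\bar z^{2-13/m}$ by at most $4$. The number of sweeps before (10) fails is therefore at least $\frac14\mu^{-(2m-13)/(2m+5)}$, minus a constant independent of $\mu$. ∎

**Remark 2.** The initial level set of $\Phi$ has radius $R=\mathcal O(\mu^{-1/2})$, so the lower bound is also $\Omega(R^{2p})$. Thus the exponents of $R$ and $\mu$ in Proposition 2 are optimal. By Theorem 3, blocks of size $1$ or $4$ reach the same accuracy in a number of iterations that stays bounded as $\mu\to0$.

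## 5 Large blocks

The previous construction leaves a whole pair out of each block. We now give one that works when only a single variable is left out. Two variables tied by a quadratic penalty hardly move if they are left out in turn, and the top-$q$ rule does this by itself. Five such pairs take turns being held while the other variables escape to infinity.

As in the examples of Cartis, Gould and Toint [4], we first define the iterates and then fit a function to them. Here the fitted function must also be convex.

### 5.1 The iterates

Assume for now that $n=q+1\ge12$ and $\sigma_k=2$. The exact step is then characterized by
$$H_ks+\|s\|s=-g_k,\tag{19}$$
and the denominator of $\rho_k$ equals $\|s\|^3+\frac12s^TH_ks$.

The variables are five pairs $(y_i,y_i')$, indexed modulo 5, a variable $t$, and $n-11\ge1$ further variables. Put
$$Q(x)=\tfrac12\sum_{i=1}^5(y_i-y_i')^2,\qquad H=\nabla^2Q.$$
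Let $e_j$ and $e^t$ be the unit vectors of $y_j$ and $t$, and let $\mathbf 1_j$ be the indicator vector of pair $j$. Set $\hat c=(n-10)^{-1/4}$, $\vartheta=\min\{\hat c/4,(1-\eta_2)/2\}$ and
$$\alpha_j=2^{-9j^2},\quad\mu_j=2^{-7j^2},\quad\kappa_j=j^{-1}2^{-2j^2},\quad N_j=\lceil j^{-2}\alpha_j^{-3/2}\rceil,\quad R_j=\hat c\,j^{-2}\alpha_j^{-1}.$$
Let $v_j$ have entries $0$ on pair $j$, $\kappa_l$ on pair $l$ for $l=j-4,\dots,j-1$, and $1$ on all unpaired variables. Then $Hv_j=0$. Put $w_j=\mu_je_j-\alpha_jv_j$.

The run consists of phases $j=J,J+1,\dots$, with $J$ large. In this section, constants depend only on $n$ and $\eta_2$, and $o(\cdot)$ refers to $J\to\infty$, uniformly over all phases and steps.

Phase $j$ starts at a point $p_j$ with a value $\phi_j$, where $p_J=0$ and $\phi_J=2$. It has two parts.

1. Take $N_j$ exact steps with the top-$q$ rule on the quadratic
$$f_j(x)=\phi_j+w_j^T(x-p_j)+Q(x-p_j).$$
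Call these steps *regular*, and let $r_j$ be the point reached.
2. Put $b_j(x)=\alpha_j(e^t)^T(x-r_j)+\vartheta\alpha_j^{3/2}$. From $r_j$, take one exact top-$q$ step $\tilde s_j$ on $f_j+b_j$. Set
$$p_{j+1}=r_j+\tilde s_j,\qquad\phi_{j+1}=(f_j+b_j)(p_{j+1})+\vartheta\mu_j^{3/2}.$$

**Lemma 10.** For large $J$, the top-$q$ block is unique at every step, and all partial derivatives in it are non-zero. A regular step of phase $j$ satisfies $\|s\|^2\ge\alpha_j$ and
$$s=(\hat c+o(1))\sqrt{\alpha_j}\,v_j+s',\tag{20}$$
where $s'$ is supported on pair $j$ and $\|s'\|\le\mu_j$. The last step of the phase satisfies
$$\|\tilde s_j\|^3=(2^{-3/4}+o(1))\mu_j^{3/2},\qquad\|\tilde s_j\|\tilde s_j=\alpha_j(v_j-e^t)-u_j,\tag{21}$$
where $u_j$ is supported on pair $j$ and both its entries there are $(\frac12+o(1))\mu_j$.

*Proof.* We show by induction that three properties hold from $p_j$ to $r_j$:

- outside pair $j$, the gradient of $f_j$ equals $-\alpha_jv_j$;
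- the two derivatives of pair $j$ are non-negative and sum to $\mu_j$;
- the smaller of the two is at most $\sqrt n\,\mu_j\sqrt{\alpha_j}$.

They hold at $p_j$. Since $\mu_j\sqrt{\alpha_j}=o(\alpha_j\kappa_j)$, they imply that the omitted variable is the member of pair $j$ with the smaller derivative. Let $g$ be the derivative of the other member and $e$ its unit vector. By (19),
$$s=\frac{\alpha_j}{\|s\|}v_j-\frac g{1+\|s\|}e.$$
Thus $\alpha_j\|v_j\|\le\|s\|^2\le\alpha_j\|v_j\|+\mu_j^2$. As $\|v_j\|=\sqrt{n-10}+o(1)$, this gives (20). The step changes only the derivatives of pair $j$ and preserves their sum. That of the updated member becomes $g\|s\|/(1+\|s\|)>0$, which completes the induction.

At $r_j$, the only zero partial derivative of $f_j+b_j$ is the one in $t$, so $t$ is omitted. The component of this gradient in $\ker H$ is $\frac12\mu_j\mathbf 1_j-\alpha_j(v_j-e^t)$, which has norm $(2^{-1/2}+o(1))\mu_j$. The remaining component has norm at most $\mu_j$, is supported on pair $j$, and lies in the eigenspace of $H$ for the eigenvalue $2$. By (19), the step is obtained by dividing these components by $-\|\tilde s_j\|$ and $-(2+\|\tilde s_j\|)$, respectively. This gives (21). ∎

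### 5.2 The objective function

The difference $a_j=f_{j+1}-f_j-b_j$ is affine. By (19) and (21),
$$a_j(p_{j+1})=\vartheta\mu_j^{3/2},\qquad\nabla a_j=w_{j+1}+\|\tilde s_j\|\tilde s_j=\mu_{j+1}e_{j+1}-u_j+\alpha_j(v_j-e^t)-\alpha_{j+1}v_{j+1}.\tag{22}$$
We will add up smoothed positive parts of the $a_j$ and $b_j$. For this to reproduce the run, each must change sign exactly once along it, with a margin. Define the margins and the intended minimizer by
$$\varepsilon_j=\tfrac\vartheta2\alpha_j^{3/2},\qquad\omega_j(x)=\tfrac\vartheta2\mu_j^{3/2}\sqrt{1+\|x-p_{j+1}\|^2},\qquad x^*=-3\mu_J^{-1}\mathbf 1_J.$$

**Lemma 11.** For large $J$ and every $j\ge J$:

1. $b_j>\varepsilon_j$ at $r_j$ and all later iterates, while $b_j<-\varepsilon_j$ at all earlier iterates and at $x^*$;
2. $a_j>\omega_j$ at $p_{j+1}$ and all later iterates, while $a_j<-\omega_j$ at all earlier iterates and at $x^*$.

*Proof.* The variable $t$ never decreases along the run, and it equals $0$ at both $p_J$ and $x^*$. The step into $r_j$ increases it by more than $2\vartheta\sqrt{\alpha_j}$. This proves part 1.

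For part 2, let $l\ge j$. The entries of $v_l$ on pair $j$ are at most $\kappa_j$, and $(v_j-e^t)^Tv_l\ge1$. So (22) gives
$$\nabla a_j^Tv_l\ge\alpha_j-\mathcal O(\mu_j\kappa_j+\alpha_{j+1})=(1-o(1))\alpha_j.$$
We also have $\mu_j\mu_l=o(\alpha_j\sqrt{\alpha_l})$ and $\mu_j^{3/2}=o(\alpha_j)$. By (20), every regular step $s$ of phase $l$ thus satisfies $\nabla a_j^Ts\ge\mu_j^{3/2}\|s\|$. The Lipschitz constant of $\omega_j$ is less than $\mu_j^{3/2}/2$. Such a step therefore increases both $a_j-\omega_j$ and $a_j+\omega_j$ by at least $\mu_j^{3/2}\|s\|/2$.

*Iterates from $p_{j+1}$ on.* We have $a_j>\omega_j$ at $p_{j+1}$. The regular steps of a phase $l>j$ increase $a_j-\omega_j$ by at least $\mu_j^{3/2}R_l/4$. Its last step changes this quantity by only $\mathcal O(\mu_j\sqrt{\mu_l})=\mathcal O(\mu_j^{3/2})$. So $a_j-\omega_j$ stays positive.

*Iterates from $p_j$ to $r_j$.* Since $\|w_{j+1}\|=o(\mu_j)$, equations (21) and (22) give
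$$a_j(r_j)=(\vartheta-2^{-3/4}+o(1))\mu_j^{3/2}<-\omega_j(r_j).$$
Regular steps increase $a_j+\omega_j$, so it is also negative at the preceding iterates of the phase.

*Earlier iterates and $x^*$.* Let $x$ be such a point, and put $h_j=\kappa_{j-5}R_{j-1}$. Direct calculation gives
$$\mu_jh_j=(\hat c+o(1))\,j^{-3}2^{2j-41}.\tag{23}$$
By Lemma 10 and the estimate $N_l\mu_l=o(\kappa_lR_l)$, each paired variable has total variation at most $(1+o(1))h_{l+1}$ in phase $l$. Moreover, $h_l=o(h_{l+1})$ and $\|x^*\|=o(h_J)$. Hence every paired coordinate of $x-p_j$ is at most $(1+o(1))h_j$ in absolute value.

Between $p_j$ and $r_j$, the variable $y_{j+1}$ increases by $(1+o(1))h_{j+1}$, while pair $j$ moves by at most $N_j\mu_j$. Also $\|x-r_j\|=\mathcal O(R_j)$. The quantities $\alpha_jR_j$, $N_j\mu_j^2$ and $\omega_j(x)$ are all $o(1)$. Expanding $a_j$ at $r_j$ by (22), we obtain
$$a_j(x)+\omega_j(x)\le-(1-o(1))\mu_{j+1}h_{j+1}+(1+o(1))\mu_jh_j+o(1).$$
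By (23), $\mu_jh_j$ is large and $\mu_{j+1}h_{j+1}=(4+o(1))\mu_jh_j$. The right-hand side is therefore negative. ∎

**Theorem 12.** Let $11\le q\le n-1$ and fix the parameters of IBCN. There is $f\in\mathcal F_n$ with $f^*=0$ for which the iteration from $x_0=0$ with the top-$q$ rule, exact steps and $\sigma_k=\sigma_0$ satisfies
$$\rho_k\ge\eta_2\quad\text{and}\quad f(x_k)\ge1\qquad\text{for all }k.$$
In particular, this is a valid run of IBCN.

*Proof.* Rescaling $x$ reduces the problem to $\sigma_0=2$. By Lemma 10, added variables on which $f$ does not depend are never selected, so we may take $n=q+1$. Define
$$F(x)=2+w_J^Tx+\sum_{j\ge J}\Big[\varepsilon_j\,\psi\Big(\frac{b_j(x)}{\varepsilon_j}\Big)+\omega_j(x)\,\psi\Big(\frac{a_j(x)}{\omega_j(x)}\Big)\Big],\qquad f=Q+\psi(F).\tag{24}$$
Appendix A shows that $F$ is convex, has bounded derivatives of orders one to three, and can be differentiated term by term. By Lemma 11, $F(x^*)=-1$. Hence $f(x^*)=0=\min f$ and $f\in\mathcal F_n$.

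By Lemma 11, the sum telescopes at every iterate. Thus $Q+F$ agrees to second order with $f_j$ at the start of each regular step of phase $j$, and with $f_j+b_j$ at $r_j$.

By Lemma 10, phase $j$ decreases $Q+F$ by $\mathcal O(N_j\alpha_j^{3/2}+\mu_j^{3/2})=\mathcal O(j^{-2})$. Throughout the phase, $H(x-p_j)=\nabla f_j(x)-w_j=\mathcal O(\mu_j)$. Summing over the phases gives $Q(x_k)=\frac14\|Hx_k\|^2=o(1)$ and $F(x_k)\ge2-o(1)>1$. So $f=Q+F>1$ near every iterate, and the constructed steps are the exact top-$q$ steps for $f$.

It remains to check the ratios. A regular step that does not end at $r_j$ has $\rho_k=1$. The step into $r_j$ has predicted decrease at least $\alpha_j^{3/2}$, of which $\vartheta\alpha_j^{3/2}$ is lost. The step $\tilde s_j$ has predicted decrease at least $\mu_j^{3/2}/2$, of which $\vartheta\mu_j^{3/2}$ is lost. In all cases, $\rho_k\ge1-2\vartheta\ge\eta_2$. ∎

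If $\gamma_1=1$, as in the experiments of [5], the updating rule forces $\sigma_k=\sigma_0$ on this run.

**Remark 3.** For $q=n-1$, the failure is caused by the cubic step. Suppose instead that $f\in\mathcal F_n$ is minimized exactly over each top-$(n-1)$ block, and that these minimizers exist. Then $f(x_k)\to f^*$.

To see this, compare with the block gradient step, which gives $\nabla f(x_k)\to0$. After each step, the gradient is a non-negative multiple of a signed coordinate vector. Unless it vanishes, some such vector $e$ occurs infinitely often, first at an iteration $k_0$. Convexity and monotonicity give $e^Tx_k\le e^Tx_{k_0}$ for $k\ge k_0$. At each later occurrence of $e$, we thus have $\Delta_k\le\|\nabla f(x_k)\|\,e^T(x_{k_0}-x^*)$, which tends to zero.

Combining the two constructions gives the classification.

**Theorem 13.** Let $n\ge20$ and $1\le q\le n$, and fix the parameters of IBCN. Every run with the top-$q$ rule on every $f\in\mathcal F_n$ reaches or converges to the optimal value if and only if $q\in\{1,n\}$.

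*Proof.* Apply Theorem 3 for $q\in\{1,n\}$, Theorem 7 for $2\le q\le10$, and Theorem 12 for $11\le q\le n-1$. ∎

## 6 Conclusions

The stationarity guarantees of [5] cannot be extended to the objective error by assuming only convexity and the existence of a minimizer. With the top-$q$ rule and $n\ge20$, this extension holds exactly for $q=1$ and $q=n$. Bounded level sets or strong convexity restore convergence for every block size, but the resulting exponents of $R$ and $\mu$ are already optimal in four variables.

Two questions remain open. We have not decided the cases $n/2<q\le\min\{10,n-1\}$, which arise only for $n<20$. Also, the large-block example uses exact steps and a function adapted to $\sigma_0$ and $\eta_2$. We do not know whether it can be made to work for all inexact steps, as the small-block example does.

## References

[1] V. S. Amaral, R. Andreani, E. G. Birgin, D. S. Marcondes and J. M. Martínez, On complexity and convergence of high-order coordinate descent algorithms for smooth nonconvex box-constrained minimization, arXiv:2009.01811.

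[2] A. Auslender and J.-P. Crouzeix, Well behaved asymptotical convex functions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 6 (1989).

[3] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022).

[4] C. Cartis, N. I. M. Gould and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 20 (2010).

[5] A. Cristofari, Block cubic Newton with greedy selection, arXiv:2407.18150.

[6] N. Doikov and P. Richtárik, Randomized block cubic Newton method, *ICML* (2018).

[7] F. Hanzely, N. Doikov, P. Richtárik and Yu. Nesterov, Stochastic subspace cubic Newton method, arXiv:2002.09526.

[8] Yu. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.* 108 (2006).

[9] M. J. D. Powell, On search directions for minimization algorithms, *Math. Program.* 4 (1973).

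[10] M. J. Todd, On convergence properties of algorithms for unconstrained minimization, *IMA J. Numer. Anal.* 9 (1989).

[11] J. Warga, Minimizing certain convex functions, *J. SIAM* 11 (1963).

[12] T. Zhang and B. Yu, Boosting with early stopping: convergence and consistency, *Ann. Statist.* 33 (2005).

## Appendix A. Convexity and smoothness of the examples

*Proof of Proposition 4.* The function $G$ is an integral of convex functions. It is finite because $\psi$ is Lipschitz and $\psi(-1)=0$. Every derivative of its integrand with respect to $x$ is $\mathcal O(t^{a-1})$, uniformly in $x$. So $G$ is smooth with bounded derivatives. The functions $b(\zeta)$ and $\omega(\|w\|)$ are also smooth and convex with bounded derivatives.

For $\zeta\ge1$, we can write $K=(1-\chi(\zeta))\lambda^4k(\lambda,w/\lambda)$, where $k$ is polynomial in its first argument and smooth with compact support in its second. The operator $\zeta\partial_\zeta=-\frac1m\lambda\partial_\lambda$ preserves the form $\lambda^4k(\lambda,w/\lambda)$, and $\chi'$ is supported in $[1,2]$. Hence
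$$\|\partial_\zeta^i\nabla_w^jK\|\le C\lambda^{4-j}\zeta^{-i}\qquad(i+j\le3).$$
In particular, these derivatives are bounded. Since $\nabla_wK(\zeta,0)=0$, we also have $\|\partial_\zeta\nabla_wK\|\le C\lambda^2\|w\|/\zeta$. Moreover, $\nabla_w^2K\succeq-C\|w\|^2I$. Indeed, this matrix is positive semidefinite for $\|w\|\le\lambda$, and has norm at most $C\lambda^2$ otherwise.

We now check that $b(\zeta)+\omega(\|w\|)+\kappa K(\zeta,w)$ is convex. It suffices to consider $\zeta\ge1$ and $\|w\|\le2\lambda$, because $K$ vanishes elsewhere. There, the second derivative in a direction $(t,v)$ is at least
$$\frac4m\frac{\lambda^4t^2}{\zeta^2}+4\|w\|^2\|v\|^2-\kappa C\Big(\frac{\lambda^2|t|}\zeta+\|w\|\|v\|\Big)^2 .$$
This is non-negative for $\kappa=2/(mC)$, so $W$ is convex.

Composing with the convex non-decreasing function $\psi$ preserves convexity and the derivative bounds. Finally, $G(x^*)=0$ and $W(x^*)=1$, so $f(x^*)=\psi(-1)=0$. ∎

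*Properties of the function $F$ in (24).* The term containing $b_j$ is convex. Its derivatives of orders one, two and three are $\mathcal O(\alpha_j)$, $\mathcal O(\alpha_j^{1/2})$ and $\mathcal O(1)$. The third derivative is supported in the slab $|b_j|\le\varepsilon_j$, and these slabs are pairwise disjoint.

For the other terms, consider the perspective $\Psi(a,\omega)=\omega\psi(a/\omega)$, which is convex for $\omega>0$. Its derivative in $\omega$ is $\psi(t)-t\psi'(t)$ with $t=a/\omega$. This expression vanishes for $|t|\ge1$ and has derivative $-t\psi''(t)$, so it is non-negative. Since $a_j$ is affine and $\omega_j$ is convex, $\Psi(a_j,\omega_j)$ is convex.

Put $\varrho_j=\sqrt{1+\|x-p_{j+1}\|^2}$. For $i=1,2,3$, the derivatives of order $i$ of $\Psi$ and of $\varrho_j$ are $\mathcal O(\omega^{1-i})$ and $\mathcal O(\varrho_j^{1-i})$, respectively. Also $\|\nabla a_j\|=\mathcal O(\mu_j)$. By the chain rule, the first three derivatives of $\Psi(a_j,\omega_j)$ are
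$$\mathcal O(\mu_j),\qquad\mathcal O(\mu_j^{1/2}),\qquad\mathcal O(\varrho_j^{-2}).$$
The $t$-coordinates of the points $p_j$ are at least $1$ apart. So $\sum_j\varrho_j^{-2}$ converges locally uniformly and is bounded on $\mathbb R^n$.

By Lemma 11, all terms of the series in (24) vanish at $0$. The series and its first three derivatives therefore converge locally uniformly. Thus $F$ is a convex $C^3$ function with bounded derivatives of orders one to three. ∎
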